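# Mirror Sinkhorn with Many Marginals: Sharp Rounding and Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On matrices, one Sinkhorn normalization per gradient step gives the same order of regret as an exact projection. We ask how many normalizations are needed on tensors with $d$ prescribed marginals. In the worst case the answer is of order $\kappa=\min(d,1/\mu_{\min})$, where $\mu_{\min}$ is the smallest marginal probability. Our main tool is a sharp analysis of the standard rounding procedure, whose errors do not add up across marginals. It shows that multimarginal Sinkhorn solves optimal transport on $n$ points in $\Theta(d^2\log n/\varepsilon^2)$ normalizations, improving the known $O(d^3\log n/\varepsilon^2)$. It also gives an online algorithm with exactly feasible decisions, optimal regret, and expected time per round linear in the size of the tensor, uniformly in $d$.

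## 1 Introduction

Multimarginal optimal transport is a linear program over the joint laws of $d$ variables with given marginals (Pass, 2015). It contains the Wasserstein barycenter problem (Agueh & Carlier, 2011). It is commonly solved by entropic regularization and Sinkhorn's algorithm, which corrects one marginal at a time (Cuturi, 2013; Benamou et al., 2015).

Ballu & Berthet (2023) introduced *Mirror Sinkhorn*, which handles convex, noisy and time-varying objectives by following each multiplicative gradient step with one normalization. Their Theorem 3.6 states a guarantee for tensors in which $d$ enters only through the entropic radius of the polytope. However, a gradient step disturbs all the marginals, and a normalization repairs only one. This leads to our question: **how many marginals can one normalization per gradient keep up with?** We determine the trade-off, and find in particular that their tensor theorem needs a correction.

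For linear objectives, the best bound we know for greedy Sinkhorn is $O(d^3\log n/\varepsilon^2)$ normalizations (Lin et al., 2022). Kostic et al. (2021) study batch variants, and Augustino et al. (2026) analyze random and noisy updates. For structured costs the tensor is never formed, and this count governs the running time (Altschuler & Boix-Adserà, 2023). Feasibility is restored by the tensor version of the rounding of Altschuler et al. (2017), whose known error bound is twice the *sum* of the marginal errors (Lin et al., 2022; Tupitsa et al., 2020). That bound can be too large by a factor of order $d$. For two marginals, Chizat (2024) studies the competition between entropic bias and marginal error in annealed Sinkhorn, on which our lower bound also rests.

With a linear cost, a better dependence on $\varepsilon$ is available from accelerated methods (Lin et al., 2022; Tupitsa et al., 2020) and packing solvers (Blanchet et al., 2018; Allen-Zhu & Orecchia, 2019). We do not claim to improve on those. Our results concern the rounding step, Sinkhorn's algorithm itself, and online convex optimization.

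**Our contributions.** Write $\delta$ for the sum of the entropies of the marginals.

- We determine, up to a universal constant, how far one transport polytope can reach from another. The **standard rounding attains this distance** for every $d$.
- With $q$ normalizations per gradient on average, Mirror Sinkhorn has regret $O(\sqrt{(1+\kappa/q)\delta T})$. On a dense tensor, **$d$ random normalizations cost no more than one**, up to a constant, which gives regret $O(\sqrt{\delta T})$ in linear time per round.
- Greedy Sinkhorn needs $O(\kappa\delta/\varepsilon^2)$ normalizations to solve optimal transport.
- We prove a **matching lower bound**, valid for all step sizes, orders of normalization and averaging rules, even if they are tuned to the instance.

**Notations.** Let $d\ge2$, $m_1,\dots,m_d\ge2$, $\Omega=[m_1]\times\dots\times[m_d]$ and $M=|\Omega|$. Tensors are functions on $\Omega$, and their products and exponentials are entrywise. The $k$-th marginal of $\gamma$ is $S_k\gamma(i)=\sum_{\omega:\omega_k=i}\gamma(\omega)$. For probability vectors or tensors, $H$ is the entropy and $D(a,b)=\langle a,\log(a/b)\rangle$. All constants in $O,\Theta,\asymp$ are universal.

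## 2 Problem and methods

Fix positive probability vectors $\mu=(\mu_1,\dots,\mu_d)$, and let $\mathcal T(\mu)$ be the set of nonnegative tensors with these marginals. We minimize convex functions on $\mathcal T(\mu)$. Set
$$\mu^\otimes=\mu_1\otimes\dots\otimes\mu_d,\qquad \delta=\sum_kH(\mu_k)\le\log M,\qquad \kappa=\min\Big(d,\frac1{\mu_{\min}}\Big),$$
where $\mu_{\min}=\min_{k,i}\mu_k(i)$. Every $\pi\in\mathcal T(\mu)$ satisfies $D(\pi,\mu^\otimes)=\delta-H(\pi)\le\delta$. Our $\delta$ is at most the radius $\sum_k\|\log\mu_k\|_\infty$ used by Ballu & Berthet.

### 2.1 Normalization and rounding

The *normalization* of a positive probability tensor $\gamma$ along axis $k$ is
$$N_k\gamma(\omega)=\gamma(\omega)\,\frac{\mu_k(\omega_k)}{S_k\gamma(\omega_k)}.$$
It satisfies the Pythagorean identity (Csiszár, 1975), which is immediate from the definition:
$$D(\pi,\gamma)-D(\pi,N_k\gamma)=D(\mu_k,S_k\gamma)\qquad\text{for all }\pi\in\mathcal T(\mu).\tag{1}$$
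A normalization is *greedy* if $k$ maximizes the right-hand side.

> **Algorithm 1: Rounding** (Altschuler et al., 2017; Lin et al., 2022)
>
> **Data:** a probability tensor $\gamma^0=\gamma$.
>
> For $k=1,\dots,d$, trim axis $k$: $\ \gamma^k(\omega)=\gamma^{k-1}(\omega)\min\{1,\ \mu_k(\omega_k)/S_k\gamma^{k-1}(\omega_k)\}$.
>
> Let $r=r(\gamma)=1-\|\gamma^d\|_1$ be the mass removed.
>
> **Output:** $\rho(\gamma)=\gamma^d+r^{1-d}\bigotimes_k(\mu_k-S_k\gamma^d)$, or $\gamma^d$ if $r=0$.

Each vector $\mu_k-S_k\gamma^d$ is nonnegative with mass $r$. Hence $\rho(\gamma)\in\mathcal T(\mu)$ and $\|\rho(\gamma)-\gamma\|_1\le2r(\gamma)$.

We measure the constraint violation of probability vectors $\nu=(\nu_1,\dots,\nu_d)$ by
$$\Delta(\nu)=\inf_{\theta\ge0}\Big\{\theta+\sum_{k,i}\big(e^{-\theta}\nu_k(i)-\mu_k(i)\big)_+\Big\},\tag{2}$$
and write $\Delta(\gamma)=\Delta(S_1\gamma,\dots,S_d\gamma)$. The choice $\theta=0$ gives half the usual sum of $\ell_1$ errors. A positive $\theta$ uses an idea familiar from packing problems: shrinking the tensor is paid for once, and creates slack in all constraints together.

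### 2.2 Mirror Sinkhorn with several normalizations

> **Algorithm 2: Tensor Mirror Sinkhorn with a normalization schedule**
>
> **Data:** $\gamma_1=\mu^\otimes$, step size $\eta$.
>
> For $t=1,\dots,T$:
> 1. Play $\rho(\gamma_t)$, and receive a gradient $g_t$ taken at $\gamma_t$.
> 2. Let $\gamma'_{t+1}$ be the probability tensor proportional to $\gamma_te^{-\eta g_t}$.
> 3. Apply $Q_t$ normalizations to $\gamma'_{t+1}$, giving $\gamma_{t+1}$.

Call $Q$ *geometric with mean $q>0$* if $\mathbb P(Q=j)=q^j/(1+q)^{j+1}$ for $j\ge0$. We consider three schedules, with fresh randomness in each round.

- **(a)** $Q_t=1$, and the normalization is greedy. This is the update of Ballu & Berthet.
- **(b)** $Q_t$ is geometric with mean $q$, and the normalizations are greedy.
- **(c)** $Q_t$ is geometric with mean $d$, and the axes are independent and uniform.

The violation need not decrease along successive normalizations. A geometric length makes the last iterate behave like a typical one, as in the geometrization argument of Lei & Jordan (2017).

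## 3 Theoretical guarantees

All proofs are given in Appendix A.

### 3.1 Rounding

**Theorem 3.1.** *Every probability tensor $\gamma$ satisfies*
$$\|\rho(\gamma)-\gamma\|_1\le2r(\gamma)\le10\,\Delta(\gamma).$$
*Conversely, for every $\nu$ there is $\gamma\in\mathcal T(\nu)$ with*
$$\min_{\pi\in\mathcal T(\mu)}\|\pi-\gamma\|_1\ge\tfrac38\min(\Delta(\nu),1).$$

Thus, for every pair $(\mu,\nu)$, no rounding procedure improves on the worst-case error of Algorithm 1 by more than a constant factor. The violation $\Delta$ obeys the following versions of Pinsker's inequality.

**Proposition 3.2.** *For every $\nu$,*
$$\Delta(\nu)^2\le2\sum_kD(\mu_k,\nu_k)\qquad\text{and}\qquad\Delta(\nu)^2\le2\kappa\max_kD(\mu_k,\nu_k).$$

For example, suppose each marginal is off by $\xi^2$ in relative entropy. The known bound on the rounding error is $O(d\xi)$. Ours is $O(\sqrt d\,\xi)$ in general, and $O(\xi)$ if the $\mu_k$ are fair bits.

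### 3.2 Online and stochastic settings

Let the losses $f_t$ be convex and $B$-Lipschitz for $\|\cdot\|_1$ on probability tensors. They may depend on the past. Conditionally on the past and on $f_t$, assume that the mean of $g_t$ is a subgradient of $f_t$ at $\gamma_t$, and that $\mathbb E\|g_t\|_\infty^2\le B^2$.

**Theorem 3.3.** *Set $\lambda=41+100\kappa$ for schedule (a), $\lambda=1+100\kappa/q$ for schedule (b), and $\lambda=101$ for schedule (c). With $\eta=B^{-1}\sqrt{2\delta/(\lambda T)}$, every $\pi\in\mathcal T(\mu)$ satisfies*
$$\mathbb E\sum_{t=1}^T\big(f_t(\rho(\gamma_t))-f_t(\pi)\big)\le B\sqrt{2\lambda\delta T}.$$
*Given $g_t$, a round of schedule (c), including rounding, takes $O(M)$ arithmetic operations in expectation.*

Schedule (c) therefore has regret at most $15B\sqrt{\delta T}$, in time proportional to that of reading the gradients. For a fixed objective and $m_k=n$, the average of its decisions is feasible and $\varepsilon$-optimal in expectation after $O(B^2d\,n^d\log n/\varepsilon^2)$ operations. With schedule (a), a single normalization keeps up with arbitrarily many marginals as long as their probabilities are bounded below.

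### 3.3 Optimal transport

For a cost $C\in[0,1]^\Omega$, let $\mathrm{OPT}=\min_{\pi\in\mathcal T(\mu)}\langle C,\pi\rangle$. The next result concerns ordinary greedy Sinkhorn at a fixed temperature.

**Theorem 3.4.** *Let $0<\varepsilon\le1$ and $\beta=\delta/\varepsilon$. Start from the probability tensor proportional to $\mu^\otimes e^{-\beta C}$, and normalize greedily until $\max_kD(\mu_k,S_k\gamma)\le\varepsilon^2/\kappa$. This takes at most $1+36\kappa\delta/\varepsilon^2$ normalizations, and then*
$$\langle C,\rho(\gamma)\rangle-\mathrm{OPT}\le18\varepsilon.$$

### 3.4 Lower bound

A *run* for the cost $C$ is a finite sequence of probability tensors starting at $\mu^\otimes$. Each step is either a normalization, or a multiplication by $e^{-\eta C}$ for some $\eta\ge0$ followed by rescaling to mass one. The step sizes and axes are arbitrary. This covers Algorithm 2 with exact gradients, and Sinkhorn with any order of updates and any cooling schedule that keeps the scalings.

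**Theorem 3.5.** *Let $2\le s\le d$ and $h\ge2$ be integers, and let $0<\varepsilon\le1/60$. There are marginals with*
$$m_k\le4h,\qquad d\log(2h)\le\delta\le d\log(4h),\qquad s\le\kappa\le\min(d,3hs),$$
*and a cost $C\in[0,1]^\Omega$ with the following property. If a run contains at most $s\delta/(200\varepsilon^2)$ normalizations, then every convex combination $\bar\gamma$ of its iterates satisfies*
$$\langle C,\rho(\bar\gamma)\rangle-\mathrm{OPT}\ge\varepsilon/60.$$
*Moreover, $\langle C,\pi\rangle-\mathrm{OPT}+\|\pi-\bar\gamma\|_1\ge\varepsilon/8$ for every $\pi\in\mathcal T(\mu)$.*

The last inequality does not involve the rounding: $\bar\gamma$ is far from every nearly optimal plan. We have $\kappa\asymp s$ whenever $s=d$ or $h=2$. The theorem has three consequences.

**Complexity of Sinkhorn.** For $n\ge8$, take $s=d$ and $h=\lfloor n/4\rfloor$. Together with Theorem 3.4, this shows that the worst-case number of normalizations for $d$ marginals on at most $n$ points is
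$$\Theta(d^2\log n/\varepsilon^2),$$
for all accuracies $\varepsilon$ below a universal constant.

**Regret.** Take $s=d$ or $h=2$, the constant loss $\langle C,\cdot\rangle$, and a sufficiently small $\varepsilon\asymp\min(1,\sqrt{\kappa\delta/(qT)})$. A schedule with $qT$ normalizations in expectation uses at most $2qT$ with probability at least $1/2$. On that event every round loses $\varepsilon/60$. The expected regret is thus at least of order $\min(T,\sqrt{\kappa\delta T/q})$.

The other term of Theorem 3.3 is necessary for any algorithm. The instance of Appendix A.4 has a component $y\in\mathbb Z_h^d$ with uniform marginals. Each of the $h^{d-1}$ cosets of the diagonal subgroup supports a feasible plan, so losses that are constant on cosets encode prediction with $h^{d-1}$ experts. The classical lower bound for that problem (Cesa-Bianchi & Lugosi, 2006; Orabona & Pál, 2015) is of order $\min(T,\sqrt{T\log h^{d-1}})\asymp\min(T,\sqrt{\delta T})$. The rate $\sqrt{(1+\kappa/q)\delta T}$ is therefore tight on these instances whenever it is below $T$.

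**The tensor theorem of Ballu & Berthet.** Take $s=d$, $h=2$, $\varepsilon=1/60$ and $T=d^2$. Their radius is at most $d\log(5d)$. Their Theorem 3.6 would bound both the objective gap and the summed marginal error of the averaged iterate by $O(d^{-1/2}\log^{3/2}d)$. The gap after rounding would then tend to zero, whereas Theorem 3.5 bounds it below by $1/3600$. That statement thus fails for large $d$, and no choice of step sizes repairs it. Theorem 3.3 with schedule (a) gives a replacement.

## 4 Concluding remarks

Mirror Sinkhorn needs about $\kappa$ normalizations per gradient in the worst case, and loses a factor $\sqrt\kappa$ with only one. On dense tensors this loss can be removed at a constant-factor cost in time.

The lower bound does not cover methods that extrapolate or rescale the Sinkhorn potentials, or that update several of them simultaneously. It is also a worst-case statement over marginals, and we have not determined the best number of normalizations for each individual $\mu$. We have not optimized the constants or run numerical experiments.

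## Appendix A. Main proofs

### A.1 Rounding

**Proof of Theorem 3.1.** *Upper bound.* Let $\nu_k=S_k\gamma$, and let $\tau_k(i)$ be the fraction of the slice $\{\omega_k=i\}$ removed at step $k$. Then $\gamma^k=(1-R_k)\gamma$, where
$$R_k(\omega)=1-\prod_{l\le k}(1-\tau_l(\omega_l)),\qquad 0\le R_k(\omega)-R_{k-1}(\omega)\le\tau_k(\omega_k).$$
The mass removed from this slice is $r_{k,i}=\tau_k(i)S_k\gamma^{k-1}(i)$, and $r=\sum_{k,i}r_{k,i}$.

Call $(k,i)$ *active* if $\tau_k(i)>0$. An active pair has $S_k\gamma^k(i)=\mu_k(i)$, so
$$\sum_{\omega:\omega_k=i}\gamma(\omega)R_k(\omega)=\nu_k(i)-\mu_k(i),\qquad \tau_k(i)\mu_k(i)\le r_{k,i}\le\nu_k(i)-\mu_k(i).\tag{3}$$

Fix $\theta\ge0$. Call an active pair *mild* if $\nu_k(i)\le e^{2\theta}\mu_k(i)$, and let $\sigma$ be the sum of $r_{k,i}$ over mild pairs. Define
$$Z_k(\omega)=(R_k(\omega)-R_{k-1}(\omega))\,\mathbf 1\{(k,\omega_k)\text{ is mild}\}.$$
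Then $\sigma=\langle\gamma,\sum_kZ_k\rangle$. Since $\sum_{l\le k}Z_l\le R_k$, we have $(\sum_kZ_k)^2\le2\sum_kZ_kR_k$. Jensen's inequality and (3) give
$$\sigma^2\le2\sum_k\langle\gamma,Z_kR_k\rangle\le2\sum_{\text{mild}}\tau_k(i)\big(\nu_k(i)-\mu_k(i)\big)\le2(e^{2\theta}-1)\sigma.$$
Hence $\sigma\le2(e^{2\theta}-1)$, whatever the number of mild pairs.

For the other active pairs, the inequality $\nu_k(i)\ge e^{2\theta}\mu_k(i)$ rearranges to
$$\nu_k(i)-\mu_k(i)\le(1+e^\theta)\big(e^{-\theta}\nu_k(i)-\mu_k(i)\big).$$
Using (3) again,
$$r\le2(e^{2\theta}-1)+(1+e^\theta)\sum_{k,i}\big(e^{-\theta}\nu_k(i)-\mu_k(i)\big)_+.$$
If $\theta\le1/5$, then $2(e^{2\theta}-1)\le5\theta$ and $1+e^\theta\le5$. If $\theta>1/5$, then $r\le1<5\theta$. Taking the infimum over $\theta$ gives $r\le5\Delta(\gamma)$.

*Lower bound.* Assume $\Delta(\nu)>0$ and put $\theta=\min(\Delta(\nu),1)/2$. Let $J_0$ be the set of pairs with $\nu_k(i)>e^\theta\mu_k(i)$. By (2),
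$$\sum_{J_0}(\nu_k(i)-\mu_k(i))\ge\Delta(\nu)-\theta\ge\theta.$$
Each pair in $J_0$ also satisfies $\nu_k(i)-\mu_k(i)\ge(1-e^{-\theta})\nu_k(i)\ge\frac34\theta\,\nu_k(i)$.

If $\sum_{J_0}\nu_k(i)\le1$, take $J=J_0$. Otherwise choose $J\subset J_0$ with $\frac12\le\sum_J\nu_k(i)\le1$: take a single pair of mass at least $\frac12$ if one exists, and add pairs one at a time if not. In both cases,
$$\sum_J\nu_k(i)\le1,\qquad\sum_J(\nu_k(i)-\mu_k(i))\ge\tfrac38\theta.$$

Choose disjoint intervals $I_{k,i}\subset[0,1]$ of lengths $\nu_k(i)$ for $(k,i)\in J$. On $[0,1]$ with Lebesgue measure, define variables $X_k$ of law $\nu_k$ such that $\{X_k=i\}=I_{k,i}$ for these pairs. Let $\gamma$ be their joint law, and let $U=\bigcup_J\{\omega_k=i\}$. Then $\gamma(U)=\sum_J\nu_k(i)$, while $\pi(U)\le\sum_J\mu_k(i)$ for every $\pi\in\mathcal T(\mu)$. Thus $\|\gamma-\pi\|_1\ge\frac34\theta$. ∎

**Proof of Proposition 3.2.** We may assume that $\nu$ is positive. Write $\nu_k(i)=\mu_k(i)e^{v_k(i)}$ and $\phi(v)=e^v-1-v\ge0$, so that
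$$D(\mu_k,\nu_k)=\sum_i\mu_k(i)\phi(v_k(i)).$$
For $\theta,u\ge0$ and $j\ge2$,
$$j\theta u^{j-1}\le(1-1/j)^{j-1}(\theta+u)^j\le\tfrac12(\theta+u)^j.$$
Dividing by $j!$ and summing gives $2\theta(e^u-1)\le\phi(\theta+u)$. The sum in (2) is therefore at most $\sum_kD(\mu_k,\nu_k)/(2\theta)$. Optimizing over $\theta$ proves the first inequality, and the second when $\kappa=d$.

Now let $K=\max_kD(\mu_k,\nu_k)$. Since $\phi(v)\ge v^2/2$ for $v\ge0$, every $v_k(i)$ is at most $\sqrt{2K/\mu_{\min}}$. With this value of $\theta$, the sum in (2) vanishes. This proves the case $\kappa=1/\mu_{\min}$. ∎

### A.2 Online and stochastic settings

**Proof of Theorem 3.3.** *Regret.* Let $P_t\ge0$ be the sum of the right-hand sides of (1) over the normalizations of round $t$. Hoeffding's lemma gives
$$D(\pi,\gamma'_{t+1})-D(\pi,\gamma_t)=\eta\langle g_t,\pi\rangle+\log\langle\gamma_t,e^{-\eta g_t}\rangle\le\eta\langle g_t,\pi-\gamma_t\rangle+\frac{\eta^2\|g_t\|_\infty^2}2.$$
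By (1), $D(\pi,\gamma_{t+1})=D(\pi,\gamma'_{t+1})-P_t$. Sum over $t$, take expectations, and use convexity and Theorem 3.1. The expected regret is at most
$$\frac\delta\eta+\frac{\eta B^2T}2+\sum_{t=1}^T\mathbb E\Big[10B\Delta(\gamma_t)-\frac{P_t}\eta\Big].\tag{4}$$
We will bound the last sum with the elementary inequality
$$10Bx-\frac{x^2}{2a\eta}\le50a\eta B^2\qquad(a>0).\tag{5}$$

For schedule (a), Proposition 3.2 gives $P_t\ge\Delta(\gamma'_{t+1})^2/(2\kappa)$. Moreover $\gamma_t\le e^{2\eta\|g_t\|_\infty}\gamma'_{t+1}$ entrywise, so shifting $\theta$ in (2) gives
$$\Delta(\gamma_t)\le2\eta\|g_t\|_\infty+\Delta(\gamma'_{t+1}).$$
By (5), each term of the sum in (4) is at most $(20+50\kappa)\eta B^2$.

For schedules (b) and (c), condition on the history up to $\gamma'_{t+1}$. Continue the normalizations indefinitely, obtaining a sequence $\gamma^{(0)}=\gamma'_{t+1},\gamma^{(1)},\dots$ independent of $Q_t$. Let $D_j$ be the decrement (1) between $\gamma^{(j)}$ and $\gamma^{(j+1)}$. Proposition 3.2 gives
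$$\mathbb ED_j\ge\frac{\mathbb E\,\Delta(\gamma^{(j)})^2}{2\kappa'},$$
with $\kappa'=\kappa$ for greedy axes and $\kappa'=d$ for uniform axes. Let $q$ denote the mean of $Q_t$. Since $\mathbb P(Q_t>j)=q\,\mathbb P(Q_t=j)$,
$$\mathbb EP_t=\sum_{j\ge0}\mathbb P(Q_t>j)\,\mathbb ED_j\ge\frac q{2\kappa'}\,\mathbb E\,\Delta(\gamma_{t+1})^2.$$
Pair $P_t$ with $\Delta(\gamma_{t+1})$ in (4), noting that $\Delta(\gamma_1)=0$. By (5), the sum is at most $50(\kappa'/q)\eta B^2T$.

In all three cases, (4) is at most $\delta/\eta+\lambda\eta B^2T/2$. The chosen step size gives the claim.

*Running time.* We reuse partial sums, as is customary in tensor factorization (Phan et al., 2013). Summing out an axis at least halves the size of a tensor, so summing out any set of axes costs $O(M)$. For the same reason, building a product $v_1\otimes\dots\otimes v_d$ one axis at a time costs $O(M)$.

In Algorithm 1, sum out each axis after trimming it. This computes all trimming factors in $O(M)$ operations. The same pass without trimming computes all the marginals of $\gamma^d$. Rounding therefore costs $O(M)$.

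For schedule (c), draw the axes in advance and split their sequence into batches of length at most $\lfloor d/2\rfloor$. For each batch, sum out the axes that it does not use. This leaves a tensor of size at most $2^{-d/2}M$, on which the normalizations have the same scaling factors as on the full tensor. Perform them there, then apply the accumulated factors to the full tensor. A batch costs $O(M+d\,2^{-d/2}M)=O(M)$, and the expected number of batches is at most $1+d/\lfloor d/2\rfloor\le4$. ∎

### A.3 Optimal transport

Call $u=(u_1,\dots,u_d)$, with $u_k\in\mathbb R^{m_k}$, *admissible* if:

- $\gamma_u(\omega)=\mu^\otimes(\omega)\exp\big(\sum_ku_k(\omega_k)-\beta C(\omega)\big)$ is a probability tensor;
- $\max u_k-\min u_k\le\beta$ for every $k$;
- $\sum_k\langle u_k,\mu_k\rangle\ge0$.

The next lemma rests on the fact that the mean deviations of all $d$ potentials add up to only $O(\beta)$.

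**Lemma A.1.** *Let $\beta\ge\delta$ and let $u$ be admissible. If $E=\kappa\max_kD(\mu_k,\nu_k)\le1$, then*
$$\Big|\sum_k\langle u_k,\nu_k-\mu_k\rangle\Big|\le9\beta\sqrt E.$$

*Proof.* Let $c_k=\max_i(u_k(i)+\log\mu_k(i))$. Evaluating $\gamma_u\le1$ at a tuple of maximizers gives $\sum_kc_k\le\beta$, so $\sum_k\langle c_k-u_k,\mu_k\rangle\le\beta$. Since $c_k-u_k\ge\log\mu_k$, the negative part of $c_k-u_k$ has $\mu_k$-mean at most $H(\mu_k)$. Therefore
$$\sum_k\langle|c_k-u_k|,\mu_k\rangle\le\beta+2\delta\le3\beta.$$
Replacing $c_k$ by a $\mu_k$-median of $u_k$ does not increase this sum. After this replacement, $w_k=|c_k-u_k|$ satisfies
$$0\le w_k\le\beta,\qquad\sum_k\langle w_k,\mu_k\rangle\le3\beta.$$

Put $\xi_k=|\sqrt{\nu_k}-\sqrt{\mu_k}|$. Then $\|\xi_k\|_2^2\le D(\mu_k,\nu_k)$ and $|\nu_k-\mu_k|\le2\sqrt{\mu_k}\,\xi_k+\xi_k^2$. Constants pair to zero with $\nu_k-\mu_k$, so it suffices to bound
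$$\sum_k\langle w_k,\,2\sqrt{\mu_k}\,\xi_k+\xi_k^2\rangle.$$
If $\kappa=d$, then $\sum_k\|\xi_k\|_2^2\le E$, and Cauchy–Schwarz gives the bound $2\sqrt3\,\beta\sqrt E+\beta E$. If $\kappa=1/\mu_{\min}$, then $\xi_k\le\sqrt{E\mu_k}$ entrywise, which gives $3\beta(2\sqrt E+E)$. Both are at most $9\beta\sqrt E$. ∎

**Proof of Theorem 3.4.** We insert Lemma A.1 into the two-phase argument of Dvurechensky et al. (2018). Let $\gamma^{(j)}$ be the iterate after $j$ normalizations, and let $\gamma^*$ minimize $D(\cdot,\gamma^{(0)})$ on $\mathcal T(\mu)$. The polytope contains a positive tensor, so $\gamma^*$ is positive, and Lagrange multipliers give $\gamma^*=\gamma_{u^*}$ for some $u^*$.

*Admissibility.* Whenever $S_k\gamma_u=\mu_k$, the number $e^{-u_k(i)}$ is a sum of values of $e^{-\beta C}$ with positive weights that do not depend on $i$. Hence $\max u_k-\min u_k\le\beta$. The initial potentials can be taken constant, with sum $-\log\langle\mu^\otimes,e^{-\beta C}\rangle\ge0$. A normalization changes only one potential, and increases $\sum_k\langle u_k,\mu_k\rangle$ by the quantity in (1). All iterates therefore have admissible potentials. So does $\gamma^*$, because
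$$\sum_k\langle u_k^*,\mu_k\rangle=D(\gamma^*,\mu^\otimes)+\beta\langle C,\gamma^*\rangle\ge0.$$

*Number of normalizations.* Set
$$G_j=D(\gamma^*,\gamma^{(j)}),\qquad E_j=\kappa\max_kD(\mu_k,S_k\gamma^{(j)}).$$
By (1), $G_j-G_{j+1}=E_j/\kappa$. Also $G_j\le G_0\le D(\mu^\otimes,\gamma^{(0)})\le\beta$. If $E_j\le1$ and $\gamma^{(j)}=\gamma_u$, then Lemma A.1 gives
$$G_j\le D(\gamma^*,\gamma_u)+D(\gamma_u,\gamma^*)=\sum_k\langle u_k^*-u_k,\ \mu_k-S_k\gamma_u\rangle\le18\beta\sqrt{E_j}.$$
The bound $G_j\le18\beta\sqrt{E_j}$ also holds if $E_j>1$, since $G_j\le\beta$.

It follows that $G_{j+1}\le G_j-G_j^2/(324\kappa\beta^2)$, and hence $G_j\le324\kappa\beta^2/j$. Consequently,
$$\min_{j\le l<2j}E_l\le\frac{\kappa G_j}j\le\Big(\frac{18\kappa\beta}j\Big)^2.$$
Taking $j=\lceil18\kappa\beta/\varepsilon\rceil$ proves the stated count.

*Accuracy.* Let $\gamma=\gamma_u$ be the final iterate and $\pi$ an optimal plan. The inequalities $D(\gamma,\mu^\otimes)\ge0$ and $D(\pi,\gamma)\ge0$ imply
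$$\beta\langle C,\gamma\rangle\le\sum_k\langle u_k,S_k\gamma\rangle,\qquad\sum_k\langle u_k,\mu_k\rangle\le\delta+\beta\,\mathrm{OPT}.$$
By Lemma A.1, $\langle C,\gamma\rangle-\mathrm{OPT}\le\delta/\beta+9\varepsilon=10\varepsilon$. Rounding adds at most $r(\gamma)\le5\sqrt2\,\varepsilon$, by Theorem 3.1 and Proposition 3.2. ∎

### A.4 Lower bound

**Proof of Theorem 3.5.** *The instance.* A state on axis $k$ consists of $y_k\in\mathbb Z_h$, a bit $z_k$, and, if $k\le s$, a further bit $x_k$. Under $\mu_k$ these are independent, $y_k$ and $z_k$ are uniform, and $x_k=1$ with probability $p=(1-\varepsilon)/s$. Thus $\mu_{\min}=p/(2h)$, and the stated bounds on $m_k,\delta,\kappa$ hold. Put $L=(d-1)\log h$, so that $L\ge\log2$ and $\delta\le6L$.

Let $C=C_0/3$, where
$$C_0=\mathbf 1\{x=0\}+\varepsilon\,\mathbf 1\{y\text{ is not constant}\}+\mathbf 1\{z\text{ is not constant}\}.$$
The first term makes the potentials slow, the second forces a low temperature, and the third makes rounding costly.

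Write $|x|=\sum_kx_k$. Every probability tensor $\gamma$ satisfies
$$\mathbb E_\gamma|x|=1-\gamma(x=0)+\mathbb E_\gamma(|x|-1)_+.\tag{6}$$
For $\pi\in\mathcal T(\mu)$ the left-hand side is $1-\varepsilon$, so
$$A_\pi:=\pi(x=0)-\varepsilon\ \ge\ \pi(|x|\ge2)\ \ge\ 0.\tag{7}$$
There is a feasible plan with $|x|\le1$ and $y,z$ constant. The optimal value for $C_0$ is therefore $\varepsilon$.

*The iterates.* Let $\beta$ be one third of the sum of the step sizes used so far. By induction, $x,y,z$ are independent under each iterate, with laws proportional to
$$e^{-\beta\mathbf 1\{x=0\}}\prod_{k\le s}a_k^{x_k},\qquad e^{-\beta\varepsilon\mathbf 1\{y\text{ not constant}\}},\qquad e^{-\beta\mathbf 1\{z\text{ not constant}\}}.$$
Indeed, the last two laws have uniform marginals, so normalizations leave them unchanged. Initially $a_k=\alpha:=p/(1-p)$. The odds of $x_k=1$ are $\alpha a_k/F_k$, where
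$$F_k=\alpha\Big(1-\frac{1-e^{-\beta}}{\prod_{l\ne k}(1+a_l)}\Big).$$
Normalizing an axis $k\le s$ thus replaces $a_k$ by $F_k$, and normalizing any other axis does nothing.

The function $F_k$ does not depend on $a_k$, is nondecreasing in the other $a_l$, and is nonincreasing in $\beta$. Hence the inequalities $F_k\le a_k\le\alpha$, which hold initially, are preserved by every step. They imply that every iterate satisfies
$$\mathbb E_\gamma|x|\ge1-\varepsilon,\qquad\mathbb E_\gamma(|x|-1)_+\le2\,\gamma(|x|\ge2).\tag{8}$$
The first holds because all the odds are at least $\alpha$. For the second, the law of $x$ given $|x|\ge2$ is that of independent bits with means at most $p$, conditioned on the same event. Given the position of the second one, the later bits have expected sum at most $sp\le1$.

*The potentials move slowly.* For real $j\ge0$, let $b_j=(\varepsilon/s)e^{-8\varepsilon j/s}$. We claim that after $j$ normalizations the $a_k$, sorted in decreasing order, dominate $(b_j,\dots,b_{j+s-1})$ entrywise.

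This holds for $j=0$, since $\alpha\ge\varepsilon/s$. Gradient steps and normalizations of axes $k>s$ preserve it. Suppose that it holds for $j$ and that an axis $k\le s$ is normalized. The other $s-1$ entries, once sorted, dominate $(b_{j+1},\dots,b_{j+s-1})$. By the arithmetic–geometric mean inequality, the sum $V$ of this list satisfies $(s-1)b_{j+s/2}\le V\le\varepsilon$. Also $(s-1)\alpha\ge(1-\varepsilon)/(1+\varepsilon)$. The new entry is therefore
$$F_k\ge\frac{\alpha V}{1+V}\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\,b_{j+s/2}\ge e^{-4\varepsilon}\,b_{j+s/2}=b_{j+s}.$$
This proves the claim.

In particular, $\sum_ka_k\ge s\,b_{j+s/2}=\varepsilon e^{-8\varepsilon j/s-4\varepsilon}$. The bound on the number of normalizations and $\delta\le6L$ give $8\varepsilon j/s\le L/(4\varepsilon)$. Hence every iterate satisfies
$$\gamma(x=0)\le\frac{e^{-\beta}}{\sum_ka_k}\le\frac1\varepsilon\exp\Big(-\beta+\frac L{4\varepsilon}+4\varepsilon\Big).\tag{9}$$

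*Cold and hot iterates.* Call an iterate *cold* if $\beta>L/(2\varepsilon)$, and *hot* otherwise. For a cold iterate, (9) and $\varepsilon\le1/60$ give
$$\gamma(x=0)\le\varepsilon^{-1}2^{-1/(4\varepsilon)}e^{4\varepsilon}\le\varepsilon/2,\qquad\text{so}\qquad\mathbb E_\gamma|x|\ge1-\varepsilon/2.\tag{10}$$
For a hot iterate,
$$\gamma(y\text{ is constant})=\frac1{1+(e^L-1)e^{-\beta\varepsilon}}\le\frac1{1+2\sinh(L/2)}\le\frac35.\tag{11}$$

*Averages.* Let $\bar\gamma$ put total weight $w$ on cold iterates. Fix $\pi\in\mathcal T(\mu)$, and set
$$v=\tfrac12\|\pi-\bar\gamma\|_1,\qquad Y_\pi=\pi(y\text{ not constant}),\qquad Z_\pi=\pi(z\text{ not constant}).$$
Then $3(\langle C,\pi\rangle-\mathrm{OPT})=A_\pi+\varepsilon Y_\pi+Z_\pi$.

The inequalities (8) pass to convex combinations. With (6), (7) and (10), they give
$$\frac{w\varepsilon}2\le\mathbb E_{\bar\gamma}|x|-(1-\varepsilon)\le\varepsilon-\bar\gamma(x=0)+2\bar\gamma(|x|\ge2)\le(v-A_\pi)+2(A_\pi+v)=A_\pi+3v.$$
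By (11), $\frac25(1-w)\le Y_\pi+v$. Multiplying this by $\varepsilon$ and adding the two bounds,
$$\tfrac25\varepsilon\le A_\pi+\varepsilon Y_\pi+4v.\tag{12}$$
The right-hand side is at most $3(\langle C,\pi\rangle-\mathrm{OPT}+\|\pi-\bar\gamma\|_1)$. This proves the second assertion of the theorem.

*Rounding.* Finally take $\pi=\rho(\bar\gamma)$ and $r=r(\bar\gamma)$, so that $v\le r$. The tensor $\bar\gamma$ is invariant under flipping all the bits $z_k$ together, and each trimming step preserves this invariance. In the product term added by Algorithm 1, the $z_k$ are therefore independent fair bits. That term has mass $r$, so
$$Z_\pi\ge(1-2^{1-d})\,r\ge v/2.$$
Now (12) gives
$$\tfrac25\varepsilon\le8(A_\pi+\varepsilon Y_\pi+Z_\pi)=24\big(\langle C,\rho(\bar\gamma)\rangle-\mathrm{OPT}\big),$$
which is the first assertion. ∎
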